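# Pivot-and-Station Multi-Agent Path Finding: A Linear-Time Solvability Test and Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Pivot-and-Station Multi-Agent Path Finding (PS-MAPF), each tasked agent must visit a pivot, and the whole fleet must then park on anonymous stations. Di Nezza et al. characterized the solvable instances and proved that exact optimization is NP-hard. We strengthen both results. We give a solvability criterion that is read directly from the input and checked in linear time on every connected graph. We then prove that, unless NP has quasi-polynomial-time algorithms, neither station-makespan nor station-flowtime can be approximated in polynomial time within $c\sqrt{\log n/\log\log n}$, where $n$ is the number of vertices and $c>0$ is a constant. This holds with one pivot on fully occupied 2-edge-connected graphs, where every constant factor is also NP-hard to achieve. On the positive side, every instance with a pivot on a 2-edge-connected graph has a solution of makespan $O(n)$. On these graphs, with one pivot and a constant fraction of the agents tasked, we approximate the makespan within a constant factor.

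## 1 Introduction and Related Work

In a dense storage system, retrieving one load displaces many others. Requested loads must pass a workstation, and all loads must end in storage positions. Di Nezza, Patel, Fagnani, and Bernardini (2026) model this as *Pivot-and-Station Multi-Agent Path Finding (PS-MAPF)*, with workstations as *pivots* and storage positions as *stations*.

They show that instances with a pivot on 2-edge-connected graphs are solvable, and they characterize solvability in general through an effective distance. As they point out, the criterion is not fully explicit: for each pivot, the fleet must first be reconfigured so that the empty vertices gather there. They also prove that minimizing station-makespan or station-flowtime is NP-hard with one pivot and many tasked agents. That reduction leaves open even an approximation scheme.

Feasibility in classical MAPF rests on pebble motion (Kornhauser, Miller, and Spirakis 1984). Yu and Rus (2015) decide in linear time whether one given labeled configuration is reachable from another when rotations are allowed. Papadimitriou et al. (1994) study one robot among movable obstacles, and Agarwal (2026) determines when every agent can always reach every vertex. Our criterion uses the counting of empty vertices that underlies this line of work and the effective distance. Labeled rearrangement can take $\Omega(n^2)$ steps on 2-connected graphs (Foerster et al. 2017; McManamon and Yu 2026), so it does not yield our linear plans. Nakamigawa and Sakuma (2025) use cycle shifts to present pebbles at a vertex in the sequential model, which is close in spirit to our Lemma 1.

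For labeled and colored MAPF, makespan is known to be hard to approximate below $4/3$ (Ma et al. 2016) and below $3/2$ (Tan and Grastien 2025). These results rely on assigned goals. Exact flowtime minimization is NP-hard even for anonymous agents (Ma 2026). We know of no earlier inapproximability result for PS-MAPF.

Our reduction borrows two ideas. Elkin and Kortsarz (2005) turn a failure to cover a set system into a delay, obtaining hardness $3-\varepsilon$ for undirected telephone broadcast. Halperin and Krauthgamer (2003) and Chuzhoy et al. (2005) amplify gaps by composing covering instances over many levels. Our additional ingredient is specific to agent motion: in a full graph every move needs a return path, so many distant corridors can be made to share one budget.

Our contributions are as follows. (i) *An explicit solvability criterion* for all connected graphs, checkable in linear time, and *solutions of linear makespan* on 2-edge-connected graphs (Sec. 3). (ii) Our main result, *hardness of approximation* within $\Omega(\sqrt{\log n/\log\log n})$ for both objectives with one pivot, assuming that NP has no quasi-polynomial-time algorithms (Sec. 4). We also show that exact makespan minimization is NP-hard with a single tasked agent. (iii) *Approximation algorithms* for makespan on 2-edge-connected graphs (Sec. 5).

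## 2 Problem Statement

We use the model of Di Nezza et al. (2026).

**Definition 1.** An *instance* consists of a connected simple graph $\mathcal G=(\mathcal V,\mathcal E)$, pivots $\mathcal P\subseteq\mathcal V$, stations $\mathcal S\subseteq\mathcal V$, agents $\mathcal A$ with $|\mathcal A|\le|\mathcal S|$, *tasked* agents $\mathcal A^t\subseteq\mathcal A$, and distinct origins $\mathbf o(a)\in\mathcal V$ for $a\in\mathcal A$.

We write $n=|\mathcal V|$ and $k=|\mathcal A^t|$. Unoccupied vertices are *holes*, and there are $h=n-|\mathcal A|$ of them. In one step, each agent waits or crosses an edge. A motion is *feasible* if no two agents ever share a vertex or cross an edge in opposite directions in the same step.

**Definition 2.** A *solution* is a feasible motion from $\mathbf o$ in which each tasked agent visits a pivot and each agent ends on a station. Let $t_{\mathcal S}(a)$ be the first time after which $a$ never moves. The *station-makespan* is $\max_a t_{\mathcal S}(a)$ and the *station-flowtime* is $\sum_a t_{\mathcal S}(a)$. Their minimum values are $M^*$ and $\Sigma^*$.

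A tasked agent $a$ visits a pivot by time $t_{\mathcal S}(a)$. A *rotation* advances the contents of a cycle by one position. We use four standard facts.

- **(F1)** Feasible motions can be reversed and concatenated.
- **(F2)** Rotations of vertex-disjoint cycles form a feasible step. If $h=0$, every step has this form, since it permutes $\mathcal V$ without 2-cycles.
- **(F3)** The holes in a connected induced subgraph can be placed anywhere in it without moving the agents outside it (Di Nezza et al. 2026, Lemma 1).
- **(F4)** If no agent is tasked, a solution of minimum makespan can be computed in polynomial time by network flow (Yu and LaValle 2013a).

## 3 Solvability

We first bound the length of solutions on 2-edge-connected graphs, which we assume to have at least three vertices. We then turn to arbitrary connected graphs.

### 3.1 Short Solutions on 2-Edge-Connected Graphs

The next lemma sends agents through a given vertex at a constant rate.

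**Lemma 1.** Let $\mathcal G$ be 2-edge-connected and $p\in\mathcal V$. There is an ordering $w_0=p,w_1,\dots,w_{n-1}$ of $\mathcal V$, all of whose prefixes induce connected subgraphs, with the following property. For each $m\in[1..n-1]$, a feasible motion of at most $2m-1$ steps makes all agents that start on $w_0,\dots,w_m$ visit $p$. If $\mathcal G$ is 2-connected, $m$ steps suffice.

*Proof.* Every block of $\mathcal G$ is 2-connected. Call its vertex nearest to $p$ its *root*. Give each block an $st$-numbering $v_0,\dots,v_b$ (Lempel, Even, and Cederbaum 1967): $v_0$ is the root, $v_b$ is adjacent to $v_0$, and every other vertex has both a lower and a higher neighbor.

For $j\ge1$, this gives a directed cycle $\gamma(v_j)$ that steps from $v_0$ to $v_b$, descends to $v_j$, and then descends to $v_0$. For $j=b$, we start the descent through a neighbor other than $v_0$. Each $v\ne p$ is a non-root vertex of exactly one block, so $\gamma(v)$ is well defined.

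Define $\mathrm{List}(v)$ to output $v$ and then, for each block rooted at $v$, call $\mathrm{List}(v_1),\dots,\mathrm{List}(v_b)$. Our ordering is $\mathrm{List}(p)$. Each vertex other than $p$ has an earlier neighbor, so the prefixes are connected.

Call an agent *pending* if it starts on $w_0,\dots,w_m$ and has not yet visited $p$. Suppose that all pending agents lie on $w_1,\dots,w_j$. Let $u_0=p,u_1,\dots,u_d=w_j$ be the sequence in which $u_{i-1}$ is the root of the block containing $\gamma(u_i)$. A *wave* rotates $\gamma(u_1),\dots,\gamma(u_d)$ in this order.

On $\gamma(u_i)$, the vertices numbered above $u_i$ are listed after $w_j$, and the others are listed no later than $w_j$. Assume that $u_{i-1}$ holds no pending agent before the $i$-th rotation, as is true for $i=1$. Then neither $u_i$ nor any higher vertex receives a pending agent. By induction on $i$, pending agents stay on $w_1,\dots,w_j$, and the wave ends with none on $w_j$. Hence $m$ waves, for $j=m,\dots,1$, leave no pending agent. In a 2-connected graph, each wave is one rotation.

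In general, number the waves $q=0,\dots,m-1$ and perform the $i$-th rotation of wave $q$ at step $2q+i$. This rotation lies in a block at depth $i$, and blocks that intersect differ in depth by at most one. Any two intersecting rotations therefore occur at different steps and in their original order. So the schedule is feasible, and each agent visits the same vertices as before. Only rotations with $i=1$ involve $p$, so we may stop at step $2m-1$. ∎

**Lemma 2.** Let $W\subseteq\mathcal V$ induce a connected subgraph, with $|W|=|\mathcal A|$. All agents within distance $R$ of $W$ can be brought into $W$ in at most $R+|\mathcal A|$ steps.

*Proof.* Number those of them outside $W$ by their distances $d_1\le d_2\le\cdots$ from $W$. Agent $j$ waits and then follows a shortest path, entering $W$ at time $R+j$. At time $t\le R+j$, its distance from $W$ is $\min(d_j,R+j-t)$.

Suppose that agents $i<j$ meet at time $t$ at distance $\delta\ge1$. Then $\delta\le R+i-t<R+j-t$, so $\delta=d_j\ge d_i\ge\delta$. Both are thus still on their starting vertices, a contradiction. There are no swaps, since these agents only move toward $W$, and agents farther than $R$ are never met.

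When an agent is about to enter $W$, the set $W$ contains a hole. In the same step, shift the agents along a path in $W$ from the entry vertex to a nearest hole. ∎

**Theorem 1.** If $\mathcal G$ is 2-edge-connected and $\mathcal P\neq\emptyset$, then $M^*\le 6|\mathcal A|+2\operatorname{diam}(\mathcal G)$. If also $h=0$, then $M^*\le 2n-3$, and $M^*\le n-1$ when $\mathcal G$ is 2-connected.

*Proof.* Apply Lemma 1 to a pivot, and let $W$ consist of the first $|\mathcal A|$ vertices. Gather all agents on $W$ by Lemma 2. Run the motion of Lemma 1 and reverse it. Finally, reverse a motion that gathers agents from $|\mathcal A|$ stations onto $W$. If $h=0$, every vertex is a station, and Lemma 1 alone gives a solution. ∎

Suppose that $h=0$, all agents are tasked, and there is one pivot. At most one agent arrives there per step, so $M^*=n-1$ on *every* 2-connected graph.

The factor 2 is needed in the 2-edge-connected case. Take a triangle containing the pivot, and attach a cycle with $n-3$ new vertices at another corner $v$. Each of the $n-3$ agents on these vertices needs one rotation to enter $v$ and one to pass into the triangle. The two cycles cannot rotate together, so $M^*\ge2n-6$.

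### 3.2 Existence on General Graphs

A *junction* $J$ is either a 2-edge-connected component with more than one vertex, in which case $\rho(J)=0$, or a single vertex of degree at least three that lies on no cycle, in which case $\rho(J)=1$.

A directed bridge $v_0v_1$ starts a *ray* $v_0,v_1,\dots,v_\ell$, which continues through vertices of degree two until it reaches a leaf or a junction. With *supply* $q$, the ray *covers* the vertices $v_i$ with $1\le i\le\min(q,\ell)$. It *enters* the junction $J$ if $v_\ell\in J$ and $q\ge\ell+\rho(J)$.

Give each ray leaving a junction $J$ the supply $h-\rho(J)$. Junctions $J,J'$ are *linked* if such a ray enters $J'$. This means $h\ge\ell+\rho(J)+\rho(J')$, so the relation is symmetric. Let $R(J)$ consist of the vertices of all junctions joined to $J$ by a chain of links, including $J$, and all vertices covered by rays leaving these junctions.

An agent on $v\in J$ is *free at $J$* if $\rho(J)=0$ or at least two components of $\mathcal G-v$ contain holes.

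**Definition 3.** If agent $a$ is initially free at $J$, let $R(a)=R(J)$. Otherwise, all edges at $\mathbf o(a)$ are bridges. In that case, give each ray from $\mathbf o(a)$ a supply equal to the initial number of holes beyond its first edge. Let $R(a)$ consist of $\mathbf o(a)$, the vertices these rays cover, and the sets $R(J)$ for the junctions they enter.

Fix an agent $a$. Where it can go depends only on the *state*, which consists of its position and the set of holes.

**Lemma 3.** All states in which $a$ is free at $J$ are reachable from one another.

*Proof.* If $\rho(J)=0$, every edge of $J$ lies on a cycle, so rotations take $a$ anywhere in $J$. In both cases we may thus assume that $a$ is on the same vertex $v$ in the two states.

By (F3), only the numbers of holes in the components of $\mathcal G-v$ matter. We transfer holes one at a time from a component with a surplus to one with a deficit. When $\rho(J)=1$, all counts stay at most $h-1$, so $a$ is free after each transfer. It remains to perform one transfer.

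Suppose $\rho(J)=0$. Take a cycle $\gamma$ through $v$, a neighbor $w$ of $v$ on $\gamma$, and the component $K$ containing $w$. Let $w'$ be a neighbor of $v$ in another component. By (F3), place the hole to be transferred on one of $w,w'$ and an agent on the other. Rotate $\gamma$ so that the content of $w$ moves to $v$, move that agent across $vw'$, and rotate back. This exchanges the contents of $w$ and $w'$. A transfer between two components other than $K$ takes two such exchanges. The hole enters $K$ first if $K$ contains an agent, and otherwise a hole leaves $K$ first.

Suppose $\rho(J)=1$, and a hole must pass from $K$ to $K'$. If a third component has a hole, $a$ steps aside into it, an agent walks from $K'$ through $v$ to $K$, and $a$ returns. Otherwise, take any third component $K''$, which is full. Since $a$ is free before and after the transfer, $K'$ has a hole and $K$ has at least two. Transfer a hole from $K$ to $K''$ while $a$ stands in $K'$, and then from $K''$ to $K'$ while $a$ stands in $K$. ∎

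**Lemma 4.** Let $a$ stand on the first vertex of a ray $v_0,\dots,v_\ell$, and let the supply $q$ be the number of holes beyond $v_0v_1$. While $a$ stays on the ray:

1. the vertices other than $v_0$ that it can reach are exactly the covered ones;
2. whenever it is on $v_0$, there are $q$ holes beyond $v_0v_1$;
3. on $v_\ell$, it is free if and only if the ray enters a junction, and if it is not free it can only wait or go back.

*Proof.* No other agent crosses a bridge while $a$ crosses it or waits at one of its ends. Hence exactly $q-i$ holes lie ahead of $a$ whenever it is on $v_i$. By (F3), it can advance whenever this number is positive. This proves (1) and (2).

On $v_\ell$, there is at least one hole behind $a$. At a junction with $\rho=1$, it is therefore free exactly when $q-\ell\ge1$. Otherwise all other branches are full, and it cannot cross a bridge into them. The cases of a leaf and of $\rho=0$ are immediate. ∎

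**Theorem 2.** On every connected graph, $R(a)$ is exactly the set of vertices that agent $a$ can visit. An instance is solvable if and only if $R(a)\cap\mathcal P\ne\emptyset$ for every $a\in\mathcal A^t$. This can be decided in time $O(|\mathcal V|+|\mathcal E|)$.

*Proof.* Let $a$ be free at $J$. It can visit all of $J$. Consider a ray leaving $J$ with $\nu$ vertices beyond its first edge. There is a state in which $a$ is free at $J$, stands on the first vertex of the ray, and has $\min(h-\rho(J),\nu)$ holes ahead. By Lemma 3, this state is reachable.

We have $\nu\ge\ell$, and $\nu\ge\ell+2$ if the ray ends in a junction. Truncating the supply to $\nu$ thus changes neither what the ray covers nor what it enters. By Lemma 4 and induction along links, $a$ can visit all of $R(J)$. Applying Lemma 4 at the origin if necessary, it can visit all of $R(a)$.

Conversely, follow any feasible motion. An agent free at $J$ stops being so only by moving along a ray that had at most $h-\rho(J)$ holes beyond its first edge. By Lemma 4, it then stays on covered vertices until it is free again, either at $J$ or at a linked junction. So it never leaves $R(J)$.

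If $a$ is not free initially, its origin has degree at most two, or all holes lie in one branch. By Lemma 4(2), an excursion along a ray that returns to the origin restores the number of holes in every branch. So $a$ stays on its origin and the covered vertices until it becomes free at an entered junction. It never leaves $R(a)$.

The solvability condition is therefore necessary. If it holds, take each tasked agent in turn to a pivot and reverse that motion. Then fill stations using (F3).

For the running time, depth-first search finds the bridges and junctions, and subtree sums give the number of holes on each side of each bridge. Scan each maximal ray backward to record, for every ray, its length, its last vertex, and the position of its first pivot. A search over the links then marks the junctions $J$ for which $R(J)$ contains a pivot. Each agent is now tested in time proportional to the degree of its origin. ∎

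## 4 Complexity Analysis

We construct instances in which a small set cover lets all tasked agents reach the pivot in time $O(\Lambda)$, for a length parameter $\Lambda$. If no small cover exists, some agent loses $\Lambda$ steps at each of $H$ levels.

We need a form of Set Cover in which each element lies in few sets. It follows by the method of Lund and Yannakakis (1994), and we include the proof to fix the parameters.

**Lemma 5.** There is an integer constant $c_0$ with the following property. Given a 3SAT formula $\varphi$ of size $s\ge2$ and integers $g\ge2$ and $b\ge1$, one can compute in time $(s^{\log g}g^gb)^{O(1)}$ a set $U$ with $|U|\ge2$, a family $\mathcal F$ of subsets of $U$, and an integer $B$ with $b\le B\le|\mathcal F|$, such that:

1. each element lies in at least one and at most $g^{c_0}$ sets;
2. if $\varphi$ is satisfiable, some $B$ sets cover $U$;
3. otherwise, every cover has more than $gB$ sets.

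*Proof.* The PCP theorem and parallel repetition give the following, for a constant $\eta>0$ and every $\kappa\ge1$ (Arora et al. 1998; Raz 1998; see Feige 1998 for regularity). In time $s^{O(\kappa)}$, one can construct a biregular bipartite graph with maps $\pi_{uv}:[7^\kappa]\to[2^\kappa]$ on its edges. A labeling *satisfies* $uv$ if $\pi_{uv}$ maps the label of the left vertex $u$ to that of $v$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than a $2^{-\eta\kappa}$ fraction. Choose $\kappa=O(\log g)$ with $2^{-\eta\kappa}<1/(32g^2)$.

Let the sides have $n_1$ and $n_2$ vertices. Replace each left vertex by $bn_2$ copies and each right vertex by $bn_1$ copies, joining all copies of adjacent vertices. The graph becomes regular. The best satisfiable fraction is unchanged, as one sees by choosing a random copy of each vertex. Let $B$ be the new number of vertices.

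The elements are the pairs $(uv,Y)$, where $uv$ is an edge and $Y\subseteq[2^\kappa]$ has size at most $4g$. There is one set for each vertex and each of its labels. The element $(uv,Y)$ belongs to the set $(u,\alpha)$ if $\pi_{uv}(\alpha)\in Y$, and to the set $(v,\beta)$ if $\beta\notin Y$. For every $\alpha$, one of $(u,\alpha)$ and $(v,\pi_{uv}(\alpha))$ contains it, and at most $7^\kappa+2^\kappa$ sets contain it. This gives (1) and (2). There are $g^{O(g)}$ choices of $Y$, which gives the running time.

A cover with at most $gB$ sets assigns a list of labels to each vertex. At most $B/4$ lists are longer than $4g$. By regularity, at least half of the edges have lists of length at most $4g$ at both ends. For such an edge $uv$, take $Y$ to be the list of $v$. Covering $(uv,Y)$ requires a label $\alpha$ in the list of $u$ with $\pi_{uv}(\alpha)\in Y$. Random labels from the lists thus satisfy at least a $1/(32g^2)$ fraction of the edges in expectation. So $\varphi$ is satisfiable, which proves (3). ∎

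**Construction.** Fix $H\ge1$ and apply Lemma 5 with $g=4H$ and $b=g^{c_0H}$. Put
$$L=|U|^H,\qquad \Lambda=HL.$$
An *address* is a word $\omega$ over $U$ of length at most $H$. We create the following vertices.

- A *hub* for each sequence $x=(F_1,e_1,\dots,F_i,e_i)$ with $0\le i\le H$ and $e_j\in F_j\in\mathcal F$. It has *level* $i$ and address $e_1\cdots e_i$. The empty sequence is the *root* $r$.
- A *port* $y_{x,F}$ and a *gate* $u_{x,F}$ for each hub $x$ of level less than $H$ and each $F\in\mathcal F$.
- A *pool* $Z_\omega$ of $B$ vertices for each address of length less than $H$.
- A *depot* $\delta_\omega$ for each address of length $H$.

Let $X_\omega$ be the set of hubs with address $\omega$. By Lemma 5,
$$1\le|X_\omega|\le g^{c_0H}\le B.\tag{1}$$
We connect these vertices as follows, always using new intermediate vertices.

- A *corridor*, a path of length $L$, joins $y_{x,F}$ to $u_{x,F}$. Its *set* is $F$ and its address is that of $x$.
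- A *short link*, a triangle with one new vertex, joins $u_{x,F}$ to $x$. Another joins $y_{x,F}$ to the hub $(x,F,e)$, for each $e\in F$.
- For $x\in X_\omega$, a *pipe*, a path of length $\Lambda$, joins each of $y_{x,F}$ and $u_{x,F}$ to each vertex of $Z_\omega$.
- A *long link*, made of two paths of length $\Lambda$, joins $\delta_\omega$ to each hub in $X_\omega$.
- Each hub, port, gate, and depot $v$ has its own *stack*, a cycle $v,\sigma_1,\dots,\sigma_L$.

Let $n_0$ be the number of vertices so far. Add an *exit cycle* through $r$ with $n_0$ new vertices. The only pivot $p$ is a neighbor of $r$ on this cycle. Every vertex is occupied and is a station. The tasked agents are those on the vertices $\sigma_1$ of the depot stacks, so $k=L$.

The graph has $n=2n_0$ vertices. It is connected and each edge lies on a cycle, so it is 2-edge-connected. The pools supply the return paths needed to move corridors. All hubs with one address share one pool, so having many such hubs does not multiply the number of corridors that can move.

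We say that $v$ *stores* $m$ agents if the tasked agents on its stack occupy exactly $\sigma_1,\dots,\sigma_m$. A *pop* rotates the stack so that $\sigma_1$ moves to $v$, and a *push* is the opposite rotation.

**Lemma 6.** Let $v$ store $m\ge1$ agents and $w\neq v$ store $m'$ agents. Let $\gamma$ be a directed cycle with no tasked agent, on which $w$ lies $d$ edges after $v$. In $2(m+d)$ steps, rotating only $\gamma$ and the two stacks, we can make $v$ store no agents and $w$ store $m+m'$ agents.

*Proof.* Use $m+d$ rounds of two steps. In the first step of round $j$, pop at $v$ if $j\le m$ and push at $w$ if $j>d$. In the second step, rotate $\gamma$.

The agent popped in round $j$ is on $w$ at the start of round $j+d$ and is pushed then. At that moment the last vertex of the stack of $w$ holds an untasked agent, because there are only $L$ tasked agents. Hence no tasked agent continues along $\gamma$ beyond $w$, and each pop moves an untasked agent into the stack of $v$. ∎

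We call this motion a *transfer*. Over a short link, it takes $2(m+1)\le4m$ steps.

**Proposition 1.** If $\varphi$ is satisfiable, then $M^*\le17\Lambda$ and $\Sigma^*\le34n_0\Lambda$.

*Proof.* Take a cover with $B$ sets, and choose in it a set $F(e)\ni e$ for each $e\in U$. For $\omega=e_1\cdots e_i$, let
$$x(\omega)=(F(e_1),e_1,\dots,F(e_i),e_i).$$

First transfer the agent of each depot $\delta_\omega$ to $x(\omega)$ over their long link. These transfers use disjoint vertex sets, so together they take $2+2\Lambda$ steps.

Next, for $i=H-1,\dots,0$, perform the three stages below. In each stage, $\omega$ ranges over all addresses of length $i$, and $x=x(\omega)$.

1. For each $e\in U$, transfer the agents of $x(\omega e)$ to the port $y_{x,F(e)}$. Done one after another, all these transfers take at most $4L$ steps, since each tasked agent takes part in one.
2. For each $\omega$, at most $B$ ports now store agents. Assign them distinct vertices of $Z_\omega$. Transfer the agents of each such port to its gate through the corridor, closing the cycle by the two pipes to the assigned pool vertex. These transfers use disjoint vertex sets. Done simultaneously, they take at most $2(L+L)=4L$ steps.
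3. Transfer the agents of these gates to their hubs $x$, one transfer after another, in at most $4L$ steps.

After at most $12HL=12\Lambda$ steps of this kind, $r$ stores all tasked agents. Alternate pops at $r$ with rotations of the exit cycle from $r$ toward $p$. This takes them all through $p$ in $2L$ steps.

Every vertex is a station, so we have a solution of length at most $2+14\Lambda+2L\le17\Lambda$. There are $2n_0$ agents, which gives the flowtime bound. ∎

For the converse, we say that a corridor *moves* in a step if an agent crosses one of its edges.

**Lemma 7.** In any feasible step, at most $4B$ corridors with a given address $\omega$ move.

*Proof.* By (F2), a moving corridor lies entirely on a rotated cycle. At the gate, this cycle cannot enter the stack, because it could only leave it through the gate again. So it continues along a pipe to $Z_\omega$ or along the short link to $X_\omega$.

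Charge the corridor to the edge by which this continuation first reaches $X_\omega\cup Z_\omega$. That edge determines the gate, so it is charged only once. By (1), $|X_\omega\cup Z_\omega|\le2B$, and each vertex meets at most two edges of rotated cycles. ∎

Two properties of the graph are immediate from the construction.

- **(S1)** Let the address of a depot begin with $\omega$. Every path from its stack to $p$, or to a hub of level less than $|\omega|$, meets $X_\omega$. Indeed, the part built for addresses beginning with $\omega$ is attached to the rest only at these hubs.
- **(S2)** A path from the hub $(x,F,e)$ to a hub of smaller level that avoids all pools and depots contains the whole corridor from $y_{x,F}$ to $u_{x,F}$. Indeed, corridors and short links join the hubs, ports, and gates in the pattern of a tree rooted at $r$.

Fix a solution. An *$\omega$-agent* is a tasked agent whose depot has an address beginning with $\omega$. Let $T(\omega)$ be the first time by which every $\omega$-agent has visited $X_\omega$. It is finite by (S1).

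**Lemma 8.** If $\varphi$ is unsatisfiable and $|\omega|<H$, then $T(\omega e)<T(\omega)-\Lambda$ for some $e\in U$.

*Proof.* Let $t=T(\omega)$, and consider the at most $\Lambda$ steps between times $t-\Lambda$ and $t$. Call a corridor with address $\omega$ *busy* if it moves in at least $L$ of these steps. By Lemma 7, at most $4B\Lambda/L=gB$ corridors are busy. By Lemma 5(3), some element $e$ belongs to none of their sets.

Let $a$ be an $\omega e$-agent. Let $t_0$ and $t_1$ be the times of its first visits to $X_{\omega e}$ and $X_\omega$. By (S1) and the definition of $t$, we have $t_0<t_1\le t$.

Suppose that $t_0\ge t-\Lambda$. At time $t_0$, the agent is on a hub $(x,F,e)$ with $x\in X_\omega$ and $e\in F$. Its walk up to time $t_1$ contains a simple path of length at most $\Lambda$ from this hub to $X_\omega$. A path between hubs through a pool or a depot has length at least $2\Lambda$, so this path avoids them.

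By (S2), the agent crosses all $L$ edges of the corridor from $y_{x,F}$ to $u_{x,F}$ between times $t_0$ and $t_1$. That corridor is then busy and its set contains $e$, a contradiction. Hence $t_0<t-\Lambda$ for every $\omega e$-agent. ∎

**Proposition 2.** If $\varphi$ is unsatisfiable, then $M^*>H\Lambda$ and $\Sigma^*>n_0H\Lambda$.

*Proof.* Take any solution and apply Lemma 8 $H$ times, starting from the empty address. Since $T$ is nonnegative, some tasked agent first reaches $r$ after time $H\Lambda$. It enters $p$ later still. By (F2), that step rotates the exit cycle, the only cycle through $p$. So more than $n_0$ agents have $t_{\mathcal S}(a)>H\Lambda$. ∎

**Theorem 3.** The following statements hold for both station-makespan and station-flowtime, even with one pivot on fully occupied 2-edge-connected graphs.

1. Approximating the optimum within any constant factor is NP-hard.
2. There is a constant $c>0$ such that no polynomial-time algorithm has ratio $c\sqrt{\log n/\log\log n}$ for all large $n$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(s^{O(\log s\log\log s)})$, where $s$ is the input length.

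*Proof.* By Propositions 1 and 2, an approximation of either objective within $H/34$ decides whether $\varphi$ is satisfiable.

With $g=4H$ and $b=g^{c_0H}$, the size of the set system is at most
$$Q=2^{O((\log s+H)\log 4H)}.$$
The number of hubs and the values $L$ and $\Lambda$ are at most $Q^{O(H)}$. The same bound follows for $n$ and for the construction time. For constant $H$ this is polynomial in $s$, which proves (1).

For (2), take $H=\lceil\log s\rceil$. Then $\log n=O(H^2\log H)$, so $\sqrt{\log n/\log\log n}=O(H)$. For a small enough $c$, the stated ratio is at most $H/34$. Running the algorithm on our instance would decide 3SAT in time $2^{O(\log^2s\log\log s)}$. ∎

Without tasked agents, makespan minimization is polynomial by (F4). We now show that one tasked agent already makes it hard. We use the two-path variable gadget of Yu and LaValle (2013b), also used by Di Nezza et al., but place the gadgets in series.

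**Theorem 4.** Minimizing station-makespan is NP-hard with one pivot and one tasked agent.

*Proof.* Take a 3SAT formula with variables $x_1,\dots,x_N$ and $m\ge1$ clauses, and put $T=N(m+1)$. We build a graph with layers $0,\dots,T$ whose edges join consecutive layers.

Place a vertex $z_i$ in layer $i(m+1)$ for $0\le i\le N$. Join $z_{i-1}$ to $z_i$ by two paths of length $m+1$, one for each literal of $x_i$. For clause $j$, add $c_j$ in layer $0$ and $c'_j$ in layer $T$. For each literal of that clause, join $c_j$ to the $j$-th inner vertex of the literal's path, and join that vertex to $c'_j$, by new paths that advance one layer per edge.

The tasked agent starts on $z_0$, and an untasked agent starts on each $c_j$. The pivot is $z_N$. The stations are $z_N$ and the vertices $c'_j$.

In a solution of makespan at most $T$, every agent is in layer $t$ at time $t$. The tasked agent must end on $z_N$, so it follows one literal path for each variable. Make those literals false. The agent from $c_j$ visits the path of a literal of clause $j$ without colliding with the tasked agent, so that literal is true.

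Conversely, given a satisfying assignment, send the tasked agent along the false literals. Send the agent from $c_j$ to $c'_j$ through a true literal of clause $j$. These paths are vertex-disjoint and have length $T$. ∎

## 5 Algorithms

The instances of Theorem 3 have many tasked agents, yet these form a vanishing fraction of the fleet. For makespan with one pivot on 2-edge-connected graphs, both features are needed.

**Theorem 5.** On 2-edge-connected graphs with $\mathcal P\ne\emptyset$ and $k\ge1$, station-makespan can be approximated in polynomial time within $2k+1$. With one pivot, it can be approximated within
$$\min\{2k+1,\ 3+12|\mathcal A|/k\}=O\big(\sqrt{|\mathcal A|}\big).$$

*Proof.* Let $D\le M^*$ be the largest distance from a tasked agent to its nearest pivot. Both algorithms below complete all pivot visits and restore the initial configuration. They then park the fleet using (F4), in at most $M^*$ further steps.

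The first algorithm moves each tasked agent in turn along a shortest path to a pivot and reverses that motion. Every edge lies on a cycle, so one rotation per edge suffices, an observation also behind PIBT (Okumura et al. 2022). The makespan is at most $2kD+M^*\le(2k+1)M^*$.

The second algorithm takes the first $|\mathcal A|$ vertices $W$ of the ordering in Lemma 1 for the single pivot. It brings all tasked agents into $W$ by Lemma 2 with $R=D$, runs the motion of Lemma 1, and reverses both. The makespan is at most
$$2(D+3|\mathcal A|)+M^*\le3M^*+6|\mathcal A|.$$
The tasked agents visit the pivot at distinct times, so $M^*\ge k-1\ge k/2$ when $k\ge2$. This gives the second ratio. For $k=1$, the first ratio is the smaller one.

All these constructions take polynomial time, and we return the better solution. ∎

## 6 Conclusion and Future Work

Solvability of PS-MAPF can be decided in linear time from the initial configuration, and on 2-edge-connected graphs with a pivot a solution of linear makespan always exists. Near-optimal solutions are harder to find. Even with one pivot on these graphs, both objectives are hard to approximate within $\Omega(\sqrt{\log n/\log\log n})$, unless NP has quasi-polynomial-time algorithms.

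A large gap remains between this bound and Theorem 5. Our reduction also uses full occupancy and vertices of large degree, so it does not settle approximability on grid maps or at low density.
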